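\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\defeq}{\triangleq}

\title{Graph-Cover Decoding near the Capacity of the Gaussian Channel:\\
Size Lower Bounds for LP Decoders with Hidden Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

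\begin{document}
\maketitle

\begin{abstract}
Graph-cover decoding on a factor graph is a linear program (LP) whose size is
the total number of local codewords. We ask how small such a program can be if
it is to operate near capacity. The code may be any binary code, linear or not,
and the relaxation may use any number of hidden variables and equations.

We consider the binary-input Gaussian channel at a fixed signal-to-noise ratio,
with the log-likelihood ratios as cost vector. For every $\alpha<1/2$ and all
sufficiently small $\eps$, we show that an LP decoder with block length $n$,
rate within $\eps$ of capacity, and average symbol error at most $\eps$ has more
than $n\eps^{-\alpha}$ inequalities. In particular, no family of linear-size LP
decoders achieves capacity, whereas any superlinear size suffices for vanishing
symbol error. For linear factor graphs whose local codes have at most
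$\eps^{-\alpha}$ codewords each, the lower bound rises to
$n\exp(\eps^{-\beta})$ for some $\beta>0$. Whether an exponential bound holds
without such a restriction is left open.

The proof builds pseudo-codewords by giving negative weights to some codewords
in a way that no inequality of the relaxation can detect.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Vontobel and Koetter~\cite{VK} proposed graph-cover decoding (GCD) as a model of
message-passing iterative decoding, and showed that it coincides with the linear
programming (LP) decoder of Feldman, Wainwright, and Karger~\cite{FWK}. A central
point of their work is that the performance of GCD belongs to the representation
of a code and not to the code itself. They closed by asking how to find codes on
graphs with good fundamental polytopes, and how far GCD can be trusted as a model.

Both questions become sharp near channel capacity. Let $\eps$ be the gap between
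rate and capacity. The sum-product algorithm needs only $O(\log(1/\eps))$ edges
per code bit; this follows by combining the density bounds in~\cite{SU} with
threshold saturation for spatially coupled codes~\cite{KRU,KYMP}. Feldman and
Stein~\cite{FS} showed that LP decoding can also approach capacity, but the size
of their local codes is exponential in a power of $1/\eps$.

It is natural to hope that hidden variables remove this difference. They are
present in trellises~\cite{Wiberg} and in the graphs of turbo, repeat-accumulate,
and polar codes. They can shorten the description of a polytope
exponentially~\cite{Yan}. On the erasure channel, where GCD and iterative
decoding agree, they even allow capacity to be reached with a bounded number of
edges per bit~\cite{PSU}.

We show that nothing of the last kind is possible on the binary-input additive
white Gaussian noise channel (AWGNC). Fix the signal-to-noise ratio and a number
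$0<\alpha<1/2$, and consider LP decoders that use the log-likelihood ratios as
costs and whose gap to capacity and average symbol error are at most $\eps$. For
small $\eps$ and every block length $n$ we prove the following.
\begin{itemize}
\item The decoder has more than $n\eps^{-\alpha}$ inequalities. No assumption
  is made on the structure of the code or of the relaxation.
\item If the decoder is GCD on a linear factor graph whose local codes have at
  most $\eps^{-\alpha}$ codewords each, then it has at least
  $n\exp(\eps^{-\beta})$ inequalities, where $\beta>0$ depends only on $\alpha$.
\end{itemize}
Thus, whichever factor graph is chosen, GCD needs a size per bit that is
exponential in the size that suffices for the sum-product algorithm. We are not
aware of an earlier superlinear lower bound that covers all
capacity-approaching codes and all relaxations with hidden variables. We do not
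determine the optimal size, for which the known upper bounds are exponential.

The paper is organized as follows. Sec.~\ref{sec:example} illustrates the
method and Sec.~\ref{sec:notation} fixes notation. Sec.~\ref{sec:lp} defines
the decoders, and Sec.~\ref{sec:main} states the results.
Sec.~\ref{sec:posterior} studies the a-posteriori distribution of a good code on
a channel that is slightly too noisy for it, and Sec.~\ref{sec:signed} turns this
distribution into pseudo-codewords. Sec.~\ref{sec:related} discusses earlier
work and Sec.~\ref{sec:conclusions} lists open problems. Most proofs are
collected in the appendix.

\subsection{Motivating Example}
\label{sec:example}

Take the $[7,3]$ simplex code, written over $\{+1,-1\}$ and represented by its
seven parity checks of weight three. Give the weight $-1/6$ to the all-ones
codeword and the weight $+1/6$ to each of the other seven codewords. These
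weights sum to one, but they do not form a probability distribution.

No check can notice this. Each of the four local codewords of a check is the
restriction of exactly two codewords, so the check sees the weights
$0,\frac13,\frac13,\frac13$. The weighted average of the codewords, which is
$(-\frac13,\ldots,-\frac13)$, therefore lies in the fundamental polytope. It is
outside the convex hull of the code, because its components sum to $-7/3$ while
those of a codeword sum to at least $-1$.

This way of producing pseudo-codewords does not refer to the graph. Weights that
sum to one automatically respect every linear equation of a relaxation, including
those that involve hidden variables, and each inequality imposes one linear
condition on the weights. We will start from the a-posteriori probabilities of
the codewords and perturb them. If the code is close to capacity and there are
few inequalities, enough freedom remains to beat the transmitted codeword.

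\subsection{Notation}
\label{sec:notation}

Logarithms are natural, and $h(\cdot)$ is the binary entropy function. We write
$[N]\defeq\{1,\ldots,N\}$ and $a_+\defeq\max(a,0)$. Vectors are columns,
$\norm{\cdot}$ is the Euclidean norm, and $\Pi_{\set{E}}$ is the orthogonal
projection onto a subspace $\set{E}$.

A code is any non-empty set $\set{C}\subseteq\{+1,-1\}^n$, its rate is
$\frac1n\log|\set{C}|$, and $X$ is uniformly distributed on $\set{C}$. The
output of the AWGNC with signal-to-noise ratio $\gamma>0$ is scaled as
\[
  Y=\gamma X+\sqrt{\gamma}\,G ,
\]
where $G$ is an independent standard Gaussian vector. Then $2Y$ is the vector of
log-likelihood ratios. The capacity $C(\gamma)$ is attained by uniform inputs.
By~\cite{GSV}, $2C'(\gamma)$ is the minimum mean-square error in estimating a
uniform input bit, which is positive and non-increasing in $\gamma$. We fix
$\gamma$ throughout and set $\kappa\defeq2C'(\gamma)\in(0,1]$, so that
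\begin{equation}
  \label{eq:slope}
  C(\gamma)-C(\gamma-t)\ge\kappa t/2\qquad(0<t<\gamma).
\end{equation}

\section{Factor Graphs, Graph Covers, and LP Decoders}
\label{sec:lp}

\begin{Definition}
\label{def:lp}
An \emph{LP decoder of size $N$} for $\set{C}$ consists of a finite-dimensional
real affine space $\set{A}$, affine functions $q_1,\ldots,q_N:\set{A}\to\R$,
and an affine map $L:\set{A}\to\R^n$ such that
\[
  \set{Q}\defeq\{z\in\set{A}\mid q_k(z)\ge0\text{ for all }k\in[N]\},
  \qquad \set{P}\defeq L(\set{Q})
\]
satisfy $\set{C}\subseteq\set{P}\subseteq[-1,1]^n$. On input $y$ the decoder
returns a point $\hat\omega(y)\in\set{P}$ that attains
\[
  M(y)\defeq\max_{\omega\in\set{P}}\ip{\omega}{y}.
\]
Ties are broken by any measurable rule.
\end{Definition}

Variables and equations are not counted; they are absorbed into $\set{A}$. For
every $x\in\set{C}$ we choose a point $z(x)\in\set{Q}$ with $L(z(x))=x$ and
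abbreviate $q_k(z(x))$ to $q_k(x)$. Our results hold for every such choice.

\begin{Definition}
The \emph{peak ratio} of the $k$-th inequality is
$\max_{x\in\set{C}}q_k(x)/\E[q_k(X)]$, with the convention $0/0=1$. We let
$N_{>K}$ be the number of inequalities whose peak ratio exceeds $K$.
\end{Definition}

\begin{Definition}
A \emph{factor graph} has variable nodes with finite alphabets and constraint
nodes. Of the variable nodes, $n$ are code bits and the others are hidden. Every
variable node has at least one neighbor. Every constraint node $a$ carries a
\emph{local code} $\set{C}_a$, the set of assignments to its neighbors that it
allows. The graph represents the code $\set{C}$ obtained by restricting the
valid configurations to the code bits. It is \emph{linear} if all alphabets are
vector spaces over $\mathbb{F}_2$ and all local codes are subspaces; here a bit
$b\in\mathbb{F}_2$ is identified with $(-1)^b$.

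A valid configuration of a finite cover of the graph gives a
\emph{pseudo-codeword} $\omega\in[-1,1]^n$, where $\omega_i$ is the average over
all copies of the $i$-th code bit. GCD returns a pseudo-codeword that maximizes
$\ip{\omega}{y}$.
\end{Definition}

The first part of the next lemma is the equivalence
of~\cite[Props.~10 and~22]{VK} for general factor graphs; see also~\cite{Von}.

\begin{Lemma}
\label{lem:gcd}
GCD on a factor graph is an LP decoder of size $\sum_a|\set{C}_a|$. If the graph
is linear, the points $z(x)$ can be chosen so that every peak ratio is at most
$\max_a|\set{C}_a|$.
\end{Lemma}
\begin{proof}
See Sec.~\ref{pf:gcd}.
\end{proof}

A long parity check can be replaced by a chain of checks of degree three without
changing $\set{P}$~\cite{CS}. An ordinary Tanner graph therefore gives an LP
decoder whose size is at most proportional to its number of edges.
Def.~\ref{def:lp} also includes relaxations that are tighter than GCD, such as
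those of Sherali--Adams type.

\section{A Lower Bound on the Size of LP Decoders}
\label{sec:main}

\begin{Definition}
A code together with an LP decoder is \emph{$\eps$-good} if
\[
  \tfrac1n\log|\set{C}|\ge C(\gamma)-\eps
  \qquad\text{and}\qquad
  \tfrac1n\E\norm{\hat\omega(Y)-X}_1\le\eps .
\]
We call the left-hand side of the second condition the average symbol error.
\end{Definition}

The second condition holds, for example, if the word error probability is at
most $\eps/2$. The following is our main result.

\begin{Theorem}
\label{thm:main}
Let $\gamma>0$ and $0<\alpha<1/2$. There are $\beta=\beta(\alpha)>0$ and
$\eps_0=\eps_0(\gamma,\alpha)>0$ such that, for all $0<\eps\le\eps_0$ and all
$n$, every $\eps$-good LP decoder satisfies
\[
  N_{>\eps^{-\alpha}}>n\,\eps^{-\alpha}
  \qquad\text{or}\qquad
  N\ge n\exp\!\big(\eps^{-\beta}\big).
\]
In either case $N>n\,\eps^{-\alpha}$.
\end{Theorem}
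\begin{proof}
See Sec.~\ref{pf:main}.
\end{proof}

\begin{Corollary}
\label{cor:gcd}
Let $\alpha$, $\beta$, and $\eps$ be as in Th.~\ref{thm:main}. If GCD on a
factor graph is $\eps$-good, then $\sum_a|\set{C}_a|>n\eps^{-\alpha}$. If, in
addition, the graph is linear and $|\set{C}_a|\le\eps^{-\alpha}$ for all $a$,
then $\sum_a|\set{C}_a|\ge n\exp(\eps^{-\beta})$.
\end{Corollary}
\begin{proof}
Apply Th.~\ref{thm:main} and Lemma~\ref{lem:gcd}. In the second case
$N_{>\eps^{-\alpha}}=0$.
\end{proof}

If we only ask whether capacity is reached in the limit, the theorem gives the
exact answer.

\begin{Corollary}
\label{cor:iff}
Let $f$ be a positive function of the block length. There exist codes of all
sufficiently large lengths $n$, with LP decoders of size at most $nf(n)$, whose
rate tends to $C(\gamma)$ and whose average symbol error tends to zero, if and
only if $f(n)\to\infty$.
\end{Corollary}
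\begin{proof}
See Sec.~\ref{pf:iff}.
\end{proof}

We use only two consequences of being $\eps$-good: the code conveys almost
$C(\gamma)$ nats per symbol, and the optimal value of the LP is not much larger
than $\E\ip{X}{Y}=\gamma n$.

\begin{Proposition}
\label{prop:core}
Let $j\ge4$ be an integer. There are $t_0,c_0>0$, depending only on $\gamma$
and $j$, with the following property. Let $0<t\le t_0$ and suppose that
\begin{align}
  I(X;Y)&\ge n\big(C(\gamma)-t^{2j}\big), \label{eq:info}\\
  \E[M(Y)]&\le(\gamma+t)\,n, \label{eq:value}\\
  N_{>t^{3-j}}&\le n\,t^{3-j}. \label{eq:few}
\end{align}
Then $N\ge n\exp(c_0t^{-1/j})$.
\end{Proposition}

The next two sections prove this proposition. There we
assume~\eqref{eq:info}--\eqref{eq:few} and take $t$ sufficiently small in terms
of $\gamma$ and $j$; in particular $t\le\min(1/2,\gamma/2)$. The positive
constants $c_1,c_2,c_3$ depend only on $\gamma$ and~$j$.

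\section{Properties of the A-Posteriori Distribution}
\label{sec:posterior}

We split the channel output into two observations,
\[
  Y'\defeq(\gamma-t)X+\sqrt{\gamma-t}\,G',
  \qquad
  Z\defeq\sqrt t\,X+G'',
  \qquad
  Y=Y'+\sqrt t\,Z ,
\]
where $G'$ and $G''$ are standard Gaussian vectors, independent of each other and
of $X$. The likelihood of $x$ given $(Y',Z)$ is proportional to $\exp\ip{x}{Y}$,
so $Y$ is a sufficient statistic. We write $\E_y$ for expectation conditioned on
$Y'=y$.

A receiver that ignored the code would believe, after seeing $Y'=y$, that the
input is a vector $X^\circ$ with independent $\pm1$ components of means
$m_i\defeq\tanh y_i$. It would expect the second observation to be distributed
as $Z^\circ\defeq\sqrt t\,X^\circ+G''$. Let $D(y)$ be the Kullback--Leibler
divergence of the true conditional law of $Z$ from the law of $Z^\circ$.

\begin{Lemma}
\label{lem:div}
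$\E[D(Y')]\le t^{2j}n$.
\end{Lemma}
\begin{proof}
See Sec.~\ref{pf:div}.
\end{proof}

We call $y$ \emph{regular} if $D(y)\le8t^{2j}n/\kappa$. By Markov's inequality,
$Y'$ is regular with probability at least $1-\kappa/8$.

Regularity concerns a noisy version of $X$, and the laws of $X$ and $X^\circ$
themselves may be almost mutually singular. The next lemma shows that tail
bounds nevertheless survive the removal of the noise.

\begin{Lemma}
\label{lem:deconv}
Let $A$ and $A^\circ$ be bounded real random variables and let $g$ be an
independent standard Gaussian variable. Suppose that the laws of $A+g$ and
$A^\circ+g$ have a coupling with expected absolute difference at most $\theta$.
Then
\[
  \E\big[\min(|A|,A^{2j})\big]\le b_j\big(\E[(A^\circ)^{2j}]+\theta\big),
\]
where $b_j$ depends only on $j$.
\end{Lemma}
\begin{proof}
See Sec.~\ref{pf:deconv}.
\end{proof}

\begin{Lemma}
\label{lem:regular}
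Let $y$ be regular.
\begin{itemize}
\item[(a)] Every subspace $\set{E}\subseteq\R^n$ satisfies
  $\E_y\norm{\Pi_{\set{E}}(X-m)}^2\le\dim\set{E}+\kappa n/8$.
\item[(b)] There is a subspace $\set{V}$ of codimension at most $\kappa n/8$
  such that, for all unit vectors $u\in\set{V}$ and all $0<\eta\le1$,
  \[
    \E_y\Big[\big(\sqrt t\,|\ip{u}{X-m}|-\eta\big)_+\Big]
    \le c_1\,\eta^{1-2j}\,t^j .
  \]
\end{itemize}
\end{Lemma}
\begin{proof}
See Sec.~\ref{pf:regular}.
\end{proof}

We also need to know that $X$ remains uncertain when a little side information
is supplied.

\begin{Lemma}
\label{lem:side}
Let $S$ be a discrete function of $(X,Y')$ with $H(S\mid Y')\le\kappa tn/16$.
Then
\[
  \E\big\lVert X-\E[X\mid Y',S]\big\rVert^2\ge\tfrac34\kappa n .
\]
\end{Lemma}
\begin{proof}
See Sec.~\ref{pf:side}.
\end{proof}

\section{Pseudo-Codewords from Signed Weights}
\label{sec:signed}

Fix $y$. Let $\mu_y$ be the law of $X$ given $Y'=y$, let $\mu$ be the uniform
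law on $\set{C}$, and put
\[
  \nu_y\defeq(1-t)\mu_y+t\mu,\qquad
  \omega_y\defeq\sum_x\nu_y(x)\,x,\qquad
  \bar q_k\defeq\sum_x\nu_y(x)\,q_k(x).
\]
A function $q_k$ that vanishes on all of $\set{C}$ vanishes on every affine
combination of the points $z(x)$, so we disregard such indices. For all other
indices $\bar q_k>0$ and
\begin{equation}
  \label{eq:means}
  \E_y[q_k(X)]\le2\bar q_k,\qquad \E[q_k(X)]\le\bar q_k/t .
\end{equation}

The simplest perturbation of the weights would be linear in $x$. It can fail
because a relaxation with hidden variables may contain functions $q_k$ that take
huge values on very unlikely codewords, about which Lemma~\ref{lem:regular} says
nothing. We therefore treat these huge values as side information and use a
perturbation that is orthogonal to it.

\begin{Definition}
\label{def:signed}
Let $W\defeq t^{1-j}$. Given $y$, define
\[
  S_k\defeq\Big\lfloor\frac{q_k(X)}{W\bar q_k}\Big\rfloor,\qquad
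  S\defeq(S_k)_k,\qquad
  \phi\defeq X-\E_y[X\mid S],
\]
which are functions of $X$, and let
\[
  \Gamma_y\defeq\E_y[\phi\phi^{\mathsf T}],\qquad
  g_k\defeq\E_y[q_k(X)\,\phi]/\bar q_k,\qquad
  \set{K}_y\defeq\{v\in\R^n\mid |\ip{g_k}{v}|\le1\text{ for all }k\}.
\]
\end{Definition}

\begin{Lemma}
\label{lem:feasible}
For every $y$ and every $v\in\set{K}_y$ we have $\omega_y+\Gamma_yv\in\set{P}$.
\end{Lemma}
\begin{proof}
Give the codeword $x$ the possibly negative weight
$w(x)\defeq\nu_y(x)+\mu_y(x)\ip{v}{\phi(x)}$. The weights sum to one because
$\E_y[\phi]=0$. Hence $z\defeq\sum_xw(x)z(x)$ belongs to $\set{A}$. Since
$q_k(z)=\bar q_k(1+\ip{g_k}{v})\ge0$, it belongs to $\set{Q}$. Finally,
$L(z)=\omega_y+\E_y[X\phi^{\mathsf T}]v=\omega_y+\Gamma_yv$.
\end{proof}

\begin{Lemma}
\label{lem:subspace}
With probability at least $\kappa/8$ over $y=Y'$, there is a subspace $\set{U}$
of dimension at least $\kappa n/8$ such that, for all $v\in\set{U}$ and all $k$,
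\[
  \norm{\Gamma_yv}\ge\frac\kappa8\norm v,
  \qquad
  |\ip{g_k}{v}|\le c_2\,t^{\frac1{2j}-\frac12}\,\norm v .
\]
\end{Lemma}
\begin{proof}
See Sec.~\ref{pf:subspace}.
\end{proof}

Within $\set{U}$, the set $\set{K}_y$ is thus an intersection of at most $N$
slabs, none of which is too thin. The following estimate for such sets is
classical, cf.~\cite{CP,Glu}.

\begin{Lemma}
\label{lem:width}
Let $\set{U}\subseteq\R^n$ be a subspace of dimension $d\ge1$ and let
$\lambda,B>0$. Let $\Gamma$ be an $n\times n$ matrix and let $g_k$ be at most
$N$ vectors such that $\norm{\Gamma v}\ge\lambda\norm v$ and
$|\ip{g_k}{v}|\le B\norm v$ on $\set{U}$. Put
$\set{K}\defeq\{v\in\set{U}\mid|\ip{g_k}{v}|\le1\text{ for all }k\}$. Then, for
a standard Gaussian vector $\xi$ and an absolute constant $c>0$,
\[
  \E\Big[\sup_{v\in\set{K}}\ip{\Gamma v}{\xi}\Big]
  \ge\frac{c\,\lambda\,d}{B\sqrt{\log(e+N/d)}} .
\]
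\end{Lemma}
\begin{proof}
See Sec.~\ref{pf:width}.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:core}]
Let $\xi$ be a standard Gaussian vector independent of $(X,Y')$. We bound
$\E[M(Y'+\sqrt t\,\xi)]$ in two ways.

The vector $Y'+\sqrt t\,\xi$ has the same law as $Y-tX$. Since
$\set{P}\subseteq[-1,1]^n$, we have $M(Y-tX)\le M(Y)+tn$, and
so~\eqref{eq:value} gives
\begin{equation}
  \label{eq:upper}
  \E[M(Y'+\sqrt t\,\xi)]\le(\gamma+2t)\,n .
\end{equation}

For the other direction, let
$\norm{w}_y\defeq\sup_{v\in\set{K}_y}\ip{\Gamma_yv}{w}$. This is a seminorm,
because $\Gamma_y\set{K}_y$ is symmetric and, by Lemma~\ref{lem:feasible},
bounded. The same lemma gives
\[
  M(y+\sqrt t\,\xi)\ge\ip{\omega_y}{y+\sqrt t\,\xi}+\norm{y+\sqrt t\,\xi}_y .
\]
We have
$\norm{y+\sqrt t\,\xi}_y+\norm{y-\sqrt t\,\xi}_y\ge2\sqrt t\,\norm\xi_y$, and
$\xi$ and $-\xi$ have the same law. Averaging over $\xi$ for fixed $y$ therefore
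yields
\begin{equation}
  \label{eq:pointwise}
  \E[M(y+\sqrt t\,\xi)]\ge\ip{\omega_y}{y}+\sqrt t\,\E\norm\xi_y .
\end{equation}
The mean of the first term over $y=Y'$ is
\[
  (1-t)\E\ip{X}{Y'}+t\ip{\E X}{\E Y'}
  =(1-t)(\gamma-t)n+t(\gamma-t)\norm{\E X}^2
  \ge\gamma n-(1+\gamma)tn .
\]
The second term is always non-negative. Put
$\ell\defeq\log(e+8N/(\kappa n))$. By Lemmas~\ref{lem:subspace}
and~\ref{lem:width}, the mean of the second term is at least
\[
  \frac\kappa8\cdot\sqrt t\cdot
  \frac{c\,(\kappa/8)\,(\kappa n/8)}{c_2\,t^{\frac1{2j}-\frac12}\sqrt\ell}
  =\frac{c_3\,t^{1-\frac1{2j}}\,n}{\sqrt\ell}.
\]
Comparing with~\eqref{eq:upper}, we obtain
$\sqrt\ell\ge c_3t^{-1/(2j)}/(3+\gamma)$. For small $t$ and a suitable $c_0$
this implies $N\ge n\exp(c_0t^{-1/j})$.
\end{proof}

\section{The Relationship to Earlier Results}
\label{sec:related}

\subsection{Limits of LP Decoding}

The earlier negative results known to us concern particular relaxations.
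Vontobel and Koetter~\cite{VK06} bounded the threshold of the fundamental
polytope in terms of the check degree. Bazzi, Ghazi, and Urbanke~\cite{BGU}
showed, under a technical assumption, that terminating a spatially coupled chain
does not raise its LP threshold on the binary symmetric channel. Bazzi and
Audah~\cite{BA} studied redundant checks, and Ghazi and Lee~\cite{GL} studied
the Sherali--Adams and Lasserre hierarchies for random LDPC codes. In each case
the inequalities are known explicitly, and the argument makes use of their form.
In Th.~\ref{thm:main} both the code and the inequalities are arbitrary.

The density bound of Sason and Urbanke~\cite{SU} applies to all linear codes and
all decoders. It is logarithmic in $1/\eps$ and concerns parity-check matrices
without hidden variables.

\subsection{Extended Formulations}

The size in Def.~\ref{def:lp} is the measure introduced by
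Yannakakis~\cite{Yan}. Much larger lower bounds are known for specific
polytopes~\cite{FMPTW} and for the worst-case approximation of constraint
satisfaction problems~\cite{CLRS}. A decoder has to succeed only on typical cost
vectors, and its designer may choose the code, so those bounds do not apply here.
The idea of testing the functions $q_k$ against signed weights, and of treating
functions with large peaks separately, is taken from~\cite{CLRS}. Our treatment of
the peaks, by conditioning on the vector $S$ of Def.~\ref{def:signed}, is what
makes the bound proportional to $n$ for every block length.

\subsection{Output Statistics of Good Codes}

Lemma~\ref{lem:div} is a conditional form of the observation of Shamai and
Verd\'u~\cite{SV} that good codes induce nearly independent channel outputs.
Revealing a Gaussian observation in stages and following the a-posteriori
covariance is the viewpoint of stochastic localization, for which we refer
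to~\cite{EM}.

\section{Conclusions}
\label{sec:conclusions}

On the AWGNC, no choice of code and factor graph lets GCD reach capacity with a
bounded size per bit, or with the logarithmic size that suffices for the
sum-product algorithm. The obstruction applies to every LP decoder in the sense
of Def.~\ref{def:lp}.

Three questions remain. The first is whether the first alternative in
Th.~\ref{thm:main} can be dropped, which would make the bound exponential for all
LP decoders. Our proof does not give this: Lemma~\ref{lem:regular} controls tails
only down to about $\sqrt\eps$, and this is the source of the restriction
$\alpha<1/2$. The second is whether the theorem holds on the binary symmetric
channel, where the comparison~\eqref{eq:upper} with a Gaussian perturbation is
not available. The third is whether semidefinite relaxations can do
substantially better.

\appendix
\section{Proofs}

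\subsection{Proof of Lemma~\ref{lem:gcd}}
\label{pf:gcd}

Introduce a real variable $p_a(c)$ for every constraint node $a$ and every
$c\in\set{C}_a$. Let $\set{A}$ be defined by the equations stating that each
$p_a$ sums to one and that all constraint nodes adjacent to a variable node
induce the same marginal on it. The inequalities are $p_a(c)\ge0$, and $L$
returns the means of the marginals of the code bits. This LP has size
$\sum_a|\set{C}_a|$.

For a valid configuration of a cover, the empirical distributions of the local
codewords form a point of $\set{Q}$ whose image is the pseudo-codeword.
Conversely, let $p$ be a rational point of $\set{Q}$ with common denominator $r$.
Take $r$ copies of every node, label $rp_a(c)$ copies of $a$ with $c$, and label
the copies of each variable node according to its marginal. Along every edge,
each symbol occurs equally often at the two ends, so the copies can be matched
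consistently. This is a valid configuration of an $r$-cover with pseudo-codeword
$L(p)$. The vertices of $\set{Q}$ are rational, so GCD returns a maximizer over
$\set{P}$.

If the graph is linear, restriction to the code bits is a linear map from the
valid configurations onto $\set{C}$. Choose a linear right inverse, and let
$z(x)$ be the indicator vector of the configuration assigned to $x$. The local
codeword at $a$ is then a linear function of $x$, and so it is uniform on a
subspace of $\set{C}_a$ when $x$ is uniform. Each $q_k$ is therefore the
indicator of an event whose probability is zero or at least $1/|\set{C}_a|$.
\qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{pf:main}

Choose $j\ge4$ with $(j-3)/(2j)>\alpha$, and put
\[
  \beta\defeq\frac1{3j^2},\qquad t\defeq\big(\eps+h(\eps)\big)^{1/(2j)}.
\]
Then $t=\eps^{1/(2j)+o(1)}$ as $\eps\to0$. We verify the hypotheses of
Prop.~\ref{prop:core} for small $\eps$.

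Rounding $\hat\omega_i(Y)$ to $\pm1$ gives a wrong bit only if
$|\hat\omega_i(Y)-X_i|\ge1$. The average bit error probability is thus at most
$\eps$. Fano's inequality for each bit and the concavity of $h$ give
$H(X\mid Y)\le nh(\eps)$. Hence $I(X;Y)\ge n(C(\gamma)-\eps-h(\eps))$, which
is~\eqref{eq:info}.

Since $\norm{\hat\omega-X}^2\le2\norm{\hat\omega-X}_1$ and
$\E\norm Y^2=(\gamma^2+\gamma)n$, the Cauchy--Schwarz inequality gives
\[
  \E[M(Y)]-\gamma n=\E\ip{\hat\omega(Y)-X}{Y}
  \le n\sqrt{2\eps(\gamma^2+\gamma)}\le tn ,
\]
which is~\eqref{eq:value}.

Suppose that the first alternative of the theorem fails. For small $\eps$ we have
$\eps^{-\alpha}\le t^{3-j}$, and so
$N_{>t^{3-j}}\le N_{>\eps^{-\alpha}}\le n\eps^{-\alpha}\le nt^{3-j}$, which
is~\eqref{eq:few}. Prop.~\ref{prop:core} now gives
$N\ge n\exp(c_0t^{-1/j})\ge n\exp(\eps^{-\beta})$ for small $\eps$. The last
statement of the theorem follows because
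$\exp(\eps^{-\beta})>\eps^{-\alpha}$ for small $\eps$.
\qed

\subsection{Proof of Corollary~\ref{cor:iff}}
\label{pf:iff}

If such codes exist, they are $\eps_n$-good for some positive sequence
$\eps_n\to0$. Th.~\ref{thm:main} gives $f(n)>\eps_n^{-1/4}$ for large $n$.

Conversely, let $f(n)\to\infty$. By the channel coding theorem there are codes
$\set{C}_i$ of lengths $n_i$ whose rates tend to $C(\gamma)$ and whose
maximum-likelihood word error probabilities tend to zero. The polytope
$\conv(\set{C}_i)$ is the image of a simplex described by $|\set{C}_i|$
inequalities, and optimizing over it is maximum-likelihood decoding. Let
$i=i(n)$ tend to infinity so slowly that $|\set{C}_i|\le f(n)$ and
$n_i\le\sqrt n$. Take the Cartesian product of $\lfloor n/n_i\rfloor$ copies of
$\set{C}_i$ and of its polytope, and fix the remaining bits to $+1$. The size is
at most $nf(n)$, the rate tends to $C(\gamma)$, and the average symbol error
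tends to zero.
\qed

\subsection{Proof of Lemma~\ref{lem:div}}
\label{pf:div}

Let $P$ be the law of $(Y',Z)$, let $P_x$ be its law given $X=x$, and let
$P^\circ$ be its law when the input is uniform on $\{+1,-1\}^n$. By channel
symmetry, $\KL(P_x\Vert P^\circ)$ does not depend on $x$. Its value is therefore
the mutual information for uniform input, which is $nC(\gamma)$ because $Y$ is
sufficient. Consequently
\[
  \KL(P\Vert P^\circ)=\E[\KL(P_X\Vert P^\circ)]-I(X;Y',Z)
  =nC(\gamma)-I(X;Y)\le t^{2j}n .
\]
Under $P^\circ$, the conditional law of $Z$ given $Y'=y$ is that of $Z^\circ$.
The chain rule for divergence gives $\E[D(Y')]\le\KL(P\Vert P^\circ)$.
\qed

\subsection{Proof of Lemma~\ref{lem:deconv}}
\label{pf:deconv}

Define
\[
  F(a)\defeq\int_0^1\frac{\sin^{2j}(sa)}{s^2}\,ds
  =|a|\int_0^{|a|}\frac{\sin^{2j}r}{r^2}\,dr .
\]
Using $|\sin r|\le r$ for $r\ge0$ and $\sin r\ge r/2$ for $0\le r\le1$, we get
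\begin{equation}
  \label{eq:F}
  \frac{4^{-j}}{2j-1}\min(|a|,a^{2j})\le F(a)\le a^{2j}.
\end{equation}
There are real numbers $\lambda_1,\ldots,\lambda_j$ with
$\sin^{2j}r=\sum_{i=1}^j\lambda_i(1-\cos 2ir)$. Let
\[
  \psi(z)\defeq\sum_{i=1}^j\lambda_i\int_0^1
  \frac{1-e^{2i^2s^2}\cos(2isz)}{s^2}\,ds .
\]
The integrands are bounded in absolute value by a constant times $1+z^2$, and
$\E[\cos(2is(a+g))]=e^{-2i^2s^2}\cos(2isa)$. By Fubini's theorem,
$\E[\psi(a+g)]=F(a)$ for all $a$. Moreover,
\[
  \psi'(z)=\sum_{i=1}^j2i\lambda_i\left(
  \int_0^1\frac{\sin(2isz)}{s}\,ds
  +\int_0^1\frac{e^{2i^2s^2}-1}{s}\,\sin(2isz)\,ds\right).
\]
The first integral is a value of the sine integral and is bounded uniformly in
$z$. The second has a bounded integrand. So $\psi$ is Lipschitz with a constant
$L_j$ that depends only on $j$, and
\[
  \E[F(A)]=\E[\psi(A+g)]\le\E[\psi(A^\circ+g)]+L_j\theta
  =\E[F(A^\circ)]+L_j\theta .
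\]
The lemma follows from~\eqref{eq:F}.
\qed

\subsection{Proof of Lemma~\ref{lem:regular}}
\label{pf:regular}

We use Talagrand's transportation inequality in the following
form~\cite{Tal,OV}. If a probability measure $Q$ on $\R^n$ has density $e^{-V}$
with $V$ smooth and $\nabla^2V\succeq\rho I$, $\rho>0$, then every probability
measure $P$ has a coupling with $Q$ whose mean squared distance is at most
$(2/\rho)\KL(P\Vert Q)$.

The density of $Z^\circ$ is proportional to
$\prod_ie^{-z_i^2/2}\cosh(y_i+\sqrt t\,z_i)$, so we may take
$\rho=1-t\ge1/2$. Since $y$ is regular, the conditional law of $Z$ and the law
of $Z^\circ$ have a coupling with
\begin{equation}
  \label{eq:coupling}
  \E\norm{Z-Z^\circ}^2\le4D(y)\le\delta^2n,
  \qquad\delta\defeq\sqrt{32/\kappa}\;t^j .
\end{equation}
For small $t$ we have $\delta\le1$ and $4\delta/t\le\kappa/8$.

(a) Let $d=\dim\set{E}$. The components of $X^\circ$ are independent with
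variance at most one, so
\begin{align*}
  \E_y\norm{\Pi_{\set{E}}(Z-\sqrt t\,m)}^2
    &=d+t\,\E_y\norm{\Pi_{\set{E}}(X-m)}^2,\\
  \E\norm{\Pi_{\set{E}}(Z^\circ-\sqrt t\,m)}^2&\le(1+t)d .
\end{align*}
By~\eqref{eq:coupling} and the triangle inequality in $L^2$, the first quantity
is at most
\[
  \big(\sqrt{(1+t)d}+\delta\sqrt n\big)^2\le(1+t)d+4\delta n .
\]
Hence $\E_y\norm{\Pi_{\set{E}}(X-m)}^2\le d+4\delta n/t\le d+\kappa n/8$.

(b) The positive semidefinite matrix
$\E[(Z-Z^\circ)(Z-Z^\circ)^{\mathsf T}]$ has trace at most $\delta^2n$. Let
$\set{V}$ be the span of its eigenvectors with eigenvalue at most
$8\delta^2/\kappa$. The codimension of $\set{V}$ is at most $\kappa n/8$. For a
unit vector $u\in\set{V}$ put
\[
  A\defeq\sqrt t\,\ip{u}{X-m},\qquad
  A^\circ\defeq\sqrt t\,\ip{u}{X^\circ-m},
\]
where $X$ has its conditional law. The variables $\ip{u}{Z-\sqrt t\,m}$ and
$\ip{u}{Z^\circ-\sqrt t\,m}$ have the laws of $A+g$ and $A^\circ+g$. Their
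expected absolute difference is at most
$\delta\sqrt{8/\kappa}=16t^j/\kappa$. Hoeffding's inequality gives
$\Pr(|\ip{u}{X^\circ-m}|>r)\le2e^{-r^2/2}$, and so
$\E[(A^\circ)^{2j}]\le2^{j+1}j!\,t^j$. Lemma~\ref{lem:deconv} now yields
$\E_y[\min(|A|,A^{2j})]\le c_1t^j$. It remains to note that
$(|a|-\eta)_+\le\eta^{1-2j}\min(|a|,a^{2j})$ for all real $a$ and
$0<\eta\le1$.
\qed

\subsection{Proof of Lemma~\ref{lem:side}}
\label{pf:side}

We have $I(X;Y')\le nC(\gamma-t)$. By sufficiency, \eqref{eq:info},
and~\eqref{eq:slope}, for small $t$,
\[
  I(X;Z\mid Y')=I(X;Y)-I(X;Y')
  \ge n\big(\tfrac12\kappa t-t^{2j}\big)\ge\tfrac7{16}\kappa tn .
\]
Since $S$ is a function of $(X,Y')$, the chain rule gives
\[
  I(X;Z\mid Y',S)\ge I(X;Z\mid Y')-H(S\mid Y')\ge\tfrac38\kappa tn .
\]
The noise $G''$ is independent of $(X,Y',S)$. Conditioned on $(Y',S)$, the
Gaussian maximum-entropy bound shows that the mutual information is at most
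$\frac12\log\det(I+t\Sigma)\le\frac t2\tr\Sigma$, where $\Sigma$ is the
conditional covariance matrix of $X$. Therefore
\[
  I(X;Z\mid Y',S)\le\tfrac t2\,\E\big\lVert X-\E[X\mid Y',S]\big\rVert^2 ,
\]
and the lemma follows.
\qed

\subsection{Proof of Lemma~\ref{lem:subspace}}
\label{pf:subspace}

\emph{Step 1: the side information is small.} If the $k$-th peak ratio is at
most $t^{3-j}$, then~\eqref{eq:means} gives
$q_k(x)\le t^{2-j}\bar q_k<W\bar q_k$ for all $x\in\set{C}$, so $S_k=0$.
By~\eqref{eq:few}, at most $nt^{3-j}$ indices remain. For each of them, $S_k$ is
a non-negative integer with $\E_y[S_k]\le2/W$. By comparison with the geometric
distribution, a non-negative integer variable of mean at most $a$ has entropy
at most $\log(1+a)+a\log(1+1/a)$. For $a=2/W$ and $W\ge e$ this is at most
$4\log W/W$. Hence, for small $t$,
\[
  H(S\mid Y')\le nt^{3-j}\,\frac{4\log W}{W}
  =4(j-1)\,t^2\log(1/t)\,n\le\kappa tn/16 .
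\]

\emph{Step 2: the subspace.} Lemma~\ref{lem:side} gives
$\E[\tr\Gamma_{Y'}]\ge3\kappa n/4$. Since $\tr\Gamma_y\le n$ for all $y$, we have
$\tr\Gamma_{Y'}\ge\kappa n/2$ with probability at least $\kappa/4$. With
probability at least $\kappa/8$ this holds and $Y'$ is regular as well. Fix such
a value $y$.

Let $\set{E}$ be the span of the eigenvectors of $\Gamma_y$ with eigenvalue at
least $\kappa/8$. The other eigenvalues contribute at most $\kappa n/8$ to the
trace. Conditional expectation minimizes mean-square error, so
Lemma~\ref{lem:regular}(a) gives
\[
  \tfrac38\kappa n\le\E_y\norm{\Pi_{\set{E}}\phi}^2
  \le\E_y\norm{\Pi_{\set{E}}(X-m)}^2\le\dim\set{E}+\tfrac18\kappa n .
\]
Thus $\dim\set{E}\ge\kappa n/4$. With $\set{V}$ from
Lemma~\ref{lem:regular}(b), the subspace $\set{U}\defeq\set{E}\cap\set{V}$ has
dimension at least $\kappa n/8$, and
$\norm{\Gamma_yv}\ge(\kappa/8)\norm v$ on it.

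\emph{Step 3: the inequalities.} Write $q_k(X)=W\bar q_kS_k+r_k$. Then
\[
  0\le r_k\le W\bar q_k,\qquad \E_y[r_k]\le2\bar q_k .
\]
Because $\E_y[\phi\mid S]=0$, the term containing $S_k$ does not contribute to
$g_k$, that is, $\bar q_kg_k=\E_y[r_k\phi]$.

Let $u\in\set{U}$ be a unit vector, and put $\eta\defeq t^{1/(2j)}$,
$A\defeq\sqrt t\,\ip{u}{X-m}$, and $T\defeq(|A|-\eta)_+$. Then
\[
  \sqrt t\,|\ip{u}{\phi}|=\big|A-\E_y[A\mid S]\big|
  \le2\eta+T+\E_y[T\mid S].
\]
Multiply by $r_k/\bar q_k$ and take expectations. Using the bound on the mean of
$r_k$ for the first term and its pointwise bound for the other two, we obtain
from Lemma~\ref{lem:regular}(b) that
\[
  \sqrt t\,|\ip{g_k}{u}|\le4\eta+2W\E_y[T]
  \le4\eta+2c_1\,t^{1-j}\eta^{1-2j}t^j=(4+2c_1)\,\eta .
\]
This proves the lemma with $c_2=4+2c_1$.
\qed

\subsection{Proof of Lemma~\ref{lem:width}}
\label{pf:width}

We use two standard facts. \v{S}id\'ak's inequality~\cite{Sid} states that the
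standard Gaussian measure of an intersection of origin-symmetric slabs is at
least the product of their measures. Urysohn's inequality~\cite[Ch.~1]{Pis}
states that, among convex bodies $\set{B}\subseteq\R^d$ of a given volume, a
Euclidean ball minimizes $\E[\sup_{w\in\set{B}}\ip{w}{\xi}]$. A ball of volume
$V$ has radius at least $V^{1/d}\sqrt{d/(2\pi e)}$, and a standard Gaussian
vector in $\R^d$ has expected norm at least $\sqrt{d/3}$. Hence
\begin{equation}
  \label{eq:urysohn}
  \E\Big[\sup_{w\in\set{B}}\ip{w}{\xi}\Big]
  \ge\frac{d\,\vol(\set{B})^{1/d}}{\sqrt{6\pi e}} .
\end{equation}

If $\set{K}$ is unbounded, the supremum in the lemma is almost surely infinite,
so assume that it is bounded. Put $r\defeq\sqrt{2\log(e+N/d)}$. A standard
Gaussian vector $\zeta$ in $\set{U}$ violates $|\ip{g_k}{\zeta}|\le rB$ with
probability at most $p\defeq e^{-r^2/2}=1/(e+N/d)$. By \v{S}id\'ak's inequality,
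\[
  \Pr(\zeta\in rB\set{K})\ge(1-p)^N\ge e^{-2pN}\ge e^{-2d}.
\]
The density of $\zeta$ is at most one, so
$\vol(\set{K})^{1/d}\ge e^{-2}/(rB)$. All singular values of the restriction of
$\Gamma$ to $\set{U}$ are at least $\lambda$. Thus $\Gamma\set{K}$ is a convex
body in the $d$-dimensional space $\Gamma\set{U}$ with
$\vol(\Gamma\set{K})^{1/d}\ge\lambda e^{-2}/(rB)$. The projection of $\xi$ onto
this space is standard Gaussian, and~\eqref{eq:urysohn} completes the proof.
\qed

\end{document}
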